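\documentclass[letterpaper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cL}{\mathcal{L}}

\title{Sparse Integer Solutions to Linear Equations,\\ One Prime at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a short proof of the tight bound of Dubey and Liu \cite{DL} on the number of nonzero entries needed in an integer solution to $Ax=b$. We list columns of $A$ in a suitable order, $m$ for each prime, and keep those that lower the GCD of the $m\times m$ subdeterminants. The bound is then a telescoping product. The only tools are Cramer's rule and B\'ezout's identity. The same argument yields the bound of Aliev, Averkov, De Loera and Oertel \cite{AADO22}.
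\end{abstract}

\section{Introduction}
\label{sec:intro}

Our aim is to explain, as simply as possible, why a solvable system of linear equations over the integers has a solution with small support. Throughout, $A\in\Z^{m\times n}$, and $\cL(A):=\{Ax\mid x\in\Z^n\}$ is the set of right-hand sides for which an integer solution exists. Writing $\|x\|_0$ for the number of nonzero entries of $x$, we consider
\[
    f(A):=\max_{b\in\cL(A)}\ \min\{\|x\|_0\mid Ax=b,\ x\in\Z^n\}.
\]
This number depends only on the null space of $A$, so redundant rows may be removed. For a matrix $A$ of full row rank, let $\Gamma(A)$ be the largest absolute value of an $m\times m$ subdeterminant, and let $\gcd(A)>0$ be the GCD of these subdeterminants.

Let $p_1=2,\ p_2=3,\dots$ be the primes, and put
\[
    q_j:=p_{\lceil j/m\rceil}\qquad(j\ge 1).
\]
Thus $q_1\le q_2\le\cdots$ is the sequence of primes with each one written $m$ times. We give a new proof of the main theorem of Dubey and Liu \cite[Theorem 1]{DL}.

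\begin{theorem}
\label{thm:main}
Every $A\in\Z^{m\times n}$ of full row rank satisfies
\begin{equation}
\label{eq:main}
    \frac{\Gamma(A)}{\gcd(A)}\ \ge\ \prod_{j=m+1}^{f(A)}q_j
    \ =\ p_2^m p_3^m\cdots p_{\lfloor f(A)/m\rfloor}^{m}\,
    p_{\lceil f(A)/m\rceil}^{\,f(A)-m\lfloor f(A)/m\rfloor}.
\end{equation}
Moreover, for all positive integers $m$ and $t$, equality holds for some integer matrix $A$ with $m$ rows, full row rank and $\|A\|_\infty>t$.
\end{theorem}

The last expression in \eqref{eq:main} is the form used in \cite{DL}; it is obtained by collecting equal factors.\footnote{Here $f(A)\ge m$. Indeed, take a nonsingular $m\times m$ submatrix $B$ of $A$ and put $b_z=B(1,z,\dots,z^{m-1})^\top\in\cL(A)$ for $z\in\Z$. A proper subspace contains $b_z$ for at most $m-1$ values of $z$, so some $b_z$ is not in the span of any $m-1$ columns of $A$.} As in \cite{DL}, the theorem also bounds
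\[
    h(m,t):=\max\{f(A)\mid A\text{ is an integer matrix with $m$ rows and }\|A\|_\infty\le t\}.
\]

\begin{theorem}
\label{thm:h}
If $\sqrt m\,t\ge 3$, then
\[
    h(m,t)\le \frac{5m\log(\sqrt m\,t)}{\log\log(\sqrt m\,t)}.
\]
\end{theorem}

The idea of the proof is visible for $A=(6\ \ 10\ \ 15)$. Take first an entry not divisible by $2$, then one not divisible by $3$, then one not divisible by $5$. This gives the order $15,10,6$, with running GCDs $15,5,1$. A prime that has been dealt with can never return to the running GCD, so the first drop is by a factor of at least $3$ and the second by a factor of at least $5$. With $m$ rows, we use $m\times m$ submatrices in place of entries.

\paragraph{Overview.} Section \ref{sec:related} describes the earlier proofs and says which ingredients of ours are already known. Section \ref{sec:criterion} proves the one lemma we need, and Section \ref{sec:upper} proves inequality \eqref{eq:main}. Theorem \ref{thm:h} is deduced in Section \ref{sec:h}, and the matrices attaining equality are in Section \ref{sec:lower}.

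\paragraph{Notation.} We write $[n]:=\{1,\dots,n\}$, and $\|A\|_\infty$ is the largest absolute value of an entry of $A$. The matrix $(C\ \ a)$ is $C$ with the column $a$ appended. Empty products equal $1$, and logarithms are natural.

\section{Related work}
\label{sec:related}

Support bounds were first studied for nonnegative integer solutions. The results of Eisenbrand and Shmonin \cite{ES} and of Aliev et al.\ \cite{ADEOW} in that setting imply $h(m,t)=O(m\log(2\sqrt m\,t))$. Saving the further factor $\log\log(\sqrt m\,t)$ is what the arithmetic of the subdeterminants makes possible.

For a positive integer $z=\prod_p p^{s_p}$, let $\Omega_m(z):=\sum_p\min\{s_p,m\}$. Aliev, Averkov, De Loera and Oertel \cite{AADO20,AADO22} prove that, for each nonsingular $m\times m$ submatrix $B$ of $A$, the lattice $\cL(A)$ is generated by at most
\begin{equation}
\label{eq:omega}
    m+\Omega_m\left(\frac{|\det(B)|}{\gcd(A)}\right)
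\end{equation}
columns of $A$. Their proof passes to the finite Abelian group $\cL(A)/\cL(B)$. It uses the Smith normal form, the primary decomposition, and a theorem on the largest non-redundant subsets of such a group \cite[Section 2]{AADO20}. One can deduce \eqref{eq:main} by choosing $B$ so that the ratio in \eqref{eq:omega} is odd, and then finding the least odd integer with a given value of $\Omega_m$.

Dubey and Liu \cite{DL} replace the group theory by linear algebra. They reduce to the case where no column is an integer combination of the others, and obtain a basis matrix for the integer null space from the Hermite normal form. They show that each row of this matrix is divisible by a prime, and that no prime divides more than $m$ rows. Jacobi's formula for complementary minors then carries the resulting estimate back to $A$. An argument of the same kind appears in the work of Abdi, Cornu\'ejols, Guenin and Tun\c{c}el on dyadic linear programs \cite[Section 5]{ACGT}.

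Our proof works directly with subdeterminants of $A$. It needs no normal form, quotient group, null space basis or reduction to a minimal system. Several of its ingredients are known. Lemma \ref{lem:criterion} is a classical criterion going back to Heger \cite{Heger} and Smith \cite{Smith}; we prove it by the standard device of combining rational solutions through B\'ezout's identity (see e.g.\ \cite{Giesbrecht}). Adding generators one at a time and telescoping the indices is the method of Hemkemeier and Vallentin \cite[Theorem 3.1]{HV}, who allow any order and gain a factor of at least $2$ at each step that enlarges the lattice. Choosing a subdeterminant that avoids a given prime, with a special role for the prime $2$, is done in \cite{DL} for the null space matrix. What we add is to use these choices to \emph{order} the columns. In that order, a step at position $j$ gains a factor of at least $q_j$, and the telescoping product is already the tight bound.

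\section{Proof of Theorems \ref{thm:main} and \ref{thm:h}}

\subsection{Integer combinations}
\label{sec:criterion}

A column that does not lower the GCD of the subdeterminants is redundant.

\begin{lemma}
\label{lem:criterion}
Let $C$ be an integer matrix with $m$ rows and full row rank, and let $a\in\Z^m$. If $\gcd(C\ \ a)=\gcd(C)$, then $a\in\cL(C)$.
\end{lemma}

\begin{proof}
Let $g=\gcd(C)$. B\'ezout's identity gives $g=\sum_B\lambda_B\det(B)$ with integers $\lambda_B$, where $B$ runs over the nonsingular $m\times m$ submatrices of $C$. By Cramer's rule, $\det(B)\,a=By_B$, where each entry of $y_B$ is, up to sign, an $m\times m$ subdeterminant of $(C\ \ a)$. Hence $y_B/g$ is an integer vector, and $a=\sum_B\lambda_B\,B\,(y_B/g)\in\cL(C)$.
\end{proof}

\subsection{Upper bound on $f(A)$}
\label{sec:upper}

We will form matrices from columns of $A$, in any order and possibly with repetitions. Each $m\times m$ subdeterminant of such a matrix is zero or, up to sign, a subdeterminant of $A$. It is therefore a multiple of $\gcd(A)$.

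\begin{proof}[Proof of inequality \eqref{eq:main}]
The integers $\det(B)/\gcd(A)$, over all $m\times m$ submatrices $B$ of $A$, have no common prime factor. So for every $k\ge1$ we can choose such a submatrix $B_k$ with
\[
    p_k\nmid \det(B_k)/\gcd(A).
\]
Write the columns of $B_1$, then those of $B_2$, and so on, in one list $c_1,c_2,\dots$. For $j\ge m$, put
\[
    C_j:=(c_1\ \cdots\ c_j),\qquad d_j:=\gcd(C_j)/\gcd(A).
\]
Since $C_m=B_1$ is nonsingular, $d_m,d_{m+1},\dots$ are positive integers, and each divides the one before it. When $j\ge km$, the matrix $C_j$ contains $B_k$, so
\begin{equation}
\label{eq:sieve}
    p_k\nmid d_j\qquad\text{for all } j\ge km.
\end{equation}
In particular every prime factor of $d_m$ eventually disappears, and $d_N=1$ for some $N$.

Keep $c_1,\dots,c_m$, and keep a later column $c_j$ exactly when $d_j<d_{j-1}$. Let $s$ be the number of kept columns, and let $j_1<\dots<j_s\le N$ be their positions, so that $j_i\ge i$.

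The kept columns generate $\cL(A)$. Indeed, $\gcd(C_N\ \ a)=\gcd(A)=\gcd(C_N)$ for every column $a$ of $A$, so $\cL(C_N)=\cL(A)$ by Lemma \ref{lem:criterion}. By the same lemma, each discarded column is an integer combination of earlier columns, and hence, by induction, of kept columns. Thus $f(A)\le s$.

Now let $c_j$ be kept, with $j>m$. The integer $d_{j-1}/d_j$ exceeds $1$ and divides $d_{j-1}$. By \eqref{eq:sieve}, it is not divisible by any $p_k$ with $km<j$, so it is at least $p_{\lceil j/m\rceil}=q_j$. Therefore
\[
    \frac{\Gamma(A)}{\gcd(A)}\ \ge\ \frac{|\det(B_1)|}{\gcd(A)}\ =\ d_m
    \ =\ \prod_{j=m+1}^{N}\frac{d_{j-1}}{d_j}
    \ \ge\ \prod_{i=m+1}^{s}q_{j_i}
    \ \ge\ \prod_{i=m+1}^{f(A)}q_i. \qedhere
\]
\end{proof}

\begin{remark}
A different list gives the bound \eqref{eq:omega}. Write $|\det(B)|/\gcd(A)=\prod_p p^{s_p}$, and let $u$ be the number of primes with $s_p\ge m$. List the columns of $B$. Next, for each of these $u$ primes $p$, list the columns of an $m\times m$ submatrix $B'$ of $A$ with $p\nmid\det(B')/\gcd(A)$. Finally, list all columns of $A$. Define $d_j$ and the kept columns as above; again they generate $\cL(A)$. The number $d_{m+mu}$ divides $\prod_{s_p<m}p^{s_p}$, and each column kept after position $m+mu$ removes at least one prime factor from it. So at most $m+mu+\sum_{s_p<m}s_p$ columns are kept, which is exactly \eqref{eq:omega}.
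\end{remark}

\subsection{Upper bound on $h(m,t)$}
\label{sec:h}

Following \cite{DL}, we combine \eqref{eq:main} with Hadamard's inequality, which gives $|\det(B)|\le(\sqrt r\,\|B\|_\infty)^r$ for every real $r\times r$ matrix $B$. The estimate $p_i\ge i$ can take the place of the prime number theorem.

\begin{proof}[Proof of Theorem \ref{thm:h}]
Let $L=\log(\sqrt m\,t)>1$, and let $A\neq0$ be an integer matrix with $m$ rows and $\|A\|_\infty\le t$. Remove redundant rows, leaving $r\le m$ independent ones, and put $k=\lfloor f(A)/r\rfloor\ge1$. Then
\[
    (k!)^r\le(p_2\cdots p_k)^r\le\Gamma(A)\le(\sqrt m\,t)^r.
\]
Since $(k!)^2=\prod_{i=1}^k i(k+1-i)\ge k^k$, we get $k\log k\le 2L$. If $k\ge\sqrt L$, this gives $k\le 4L/\log L$. If $k<\sqrt L$, the same conclusion holds because $\log L\le 4\sqrt L$. Hence $f(A)<m(k+1)\le 5mL/\log L$.
\end{proof}

\subsection{Lower bound on $f(A)$}
\label{sec:lower}

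It remains to show that equality can hold in \eqref{eq:main}. Up to the order of the columns, the matrices below are those of \cite{DL} when $m$ divides $n$; related examples are in \cite{ADEOW,AADO22}. The construction works equally well for every $n\ge m$.

\begin{prop}
For all $n\ge m\ge1$, there is a matrix $A\in\Z^{m\times n}$ of full row rank with $f(A)=n$ for which \eqref{eq:main} is an equality. For fixed $m$, these matrices satisfy $\|A\|_\infty\to\infty$ as $n\to\infty$.
\end{prop}

\begin{proof}
For $i\in[m]$, let $R_i=\{j\in[n]\mid j\equiv i \pmod m\}$. The primes $q_j$ with $j\in R_i$ are distinct, and the smallest is $q_i=2$. Let $Q_i$ be their product, and set
\[
    A_{ij}=\begin{cases}Q_i/q_j&\text{if } j\in R_i,\\ 0&\text{otherwise.}\end{cases}
\]
The rows are nonzero and have disjoint supports, so $A$ has full row rank. Also $\|A\|_\infty\ge Q_1/2$, which tends to infinity with $n$.

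Let $b$ be the sum of the columns of $A$, and suppose that $Ax=b$ with $x\in\Z^n$. Row $i$ reads $\sum_{l\in R_i}(Q_i/q_l)(x_l-1)=0$. For $j\in R_i$, the prime $q_j$ divides every coefficient except $Q_i/q_j$, so $x_j\equiv1\pmod{q_j}$. No entry of $x$ vanishes, and hence $f(A)=n$.

A nonsingular $m\times m$ submatrix takes one column from each $R_i$, and its determinant is, up to sign, the product of its nonzero entries. Thus $\Gamma(A)=\prod_{i=1}^m(Q_i/q_i)=q_{m+1}\cdots q_n$, the right-hand side of \eqref{eq:main}. As $\gcd(A)\ge1$, inequality \eqref{eq:main} must be an equality. This completes the proof of Theorem \ref{thm:main}.
\end{proof}

\end{document}
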